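# Worst-Case Performance of Operational Statistics over All Distribution Shapes

Claude

*Autonomous unpublished manuscript*

An operational statistic is the best homogeneous decision rule for data whose distribution is known up to scale. How much can it lose when the known shape is arbitrary? This study answers the question for two problems with $n$ independent observations. In the newsvendor problem with critical ratio $\tau$, regret relative to the optimal mismatch cost is at most $160/[\tau(1-\tau)n]$ for every nonnegative, nondegenerate shape with finite mean. The exact worst-case asymptotic constant is characterized by a variational formula. It exceeds the supremum of the constants of all fixed shapes by a universal factor $\kappa\approx1.33$, and geometric lattices approach it. In a second-price auction, for every shape with an optimal reserve and finite positive optimal revenue, the fraction of revenue lost is $O((nq)^{-3/4})$, where $q$ is the probability that a bidder meets that reserve. The exponent $3/4$ is sharp, even among shapes with a monotone hazard rate.

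Key words: data-driven decision-making, operational statistics, worst-case regret, newsvendor, reserve price

## 1 Introduction and Problem Formulation

A decision maker may know the shape of demand from related markets without knowing the size of a new market. The operational statistics literature studies this situation (Liyanage and Shanthikumar 2005, Chu et al. 2008, Feng and Shanthikumar 2023). An observation is $X=\theta Z$, where $\theta>0$ is unknown and $Z\ge0$ has a known distribution $F$, which we call the *shape*. The decision maker applies a rule $r(\cdot)$ to $n$ independent observations. Throughout, a *rule* is a nonnegative Borel function that is homogeneous of degree one. Relative performance then does not depend on $\theta$, so we evaluate rules on a base sample $\hat{\mathbf Z}$ from $F$.

Jia and Katok (2022) showed that the optimal rule is a multiple of a single statistic when the sample distribution factorizes suitably. For Lipschitz payoffs, they bounded its loss by the concentration rate of that statistic, which is $n^{-1/2}$ for a sample mean. Most shapes do not factorize, however, and the optimal rule then has no simple form. This raises a question: what does knowledge of the shape guarantee by itself? We address it for the two examples in their study.

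**Newsvendor.** With price $s$ and cost $c\in(0,s)$, let $\tau=1-c/s$ and $\ell(u)=\tau u^++(1-\tau)u^-$. Ordering $a$ against demand $z$ earns $(s-c)z-s\ell(z-a)$. Maximizing profit is thus equivalent to minimizing the mismatch cost $C(a)=\mathbb E\ell(Z-a)$. Let $\mathcal F$ contain all nondegenerate distributions on $[0,\infty)$ with finite mean. Put $a^o=\min\{a:F(a)\ge\tau\}$ and $C^o=C(a^o)$. The relative regret of the operational statistic is

$$
R_n(F)=\inf_r\frac{\mathbb E\,C(r(\hat{\mathbf Z}))-C^o}{C^o}.
$$

**Auction.** A seller runs a second-price auction with reserve $a$ among $m\ge1$ bidders whose values are independent draws from $F$. The case $m=1$ is posted pricing. Write $S(a)=\mathbb P(Z\ge a)$, $p_1(x)=1-(1-x)^m$, and $p_2(x)=p_1(x)-xp_1'(x)$. The expected revenue is

$$
\Pi(a)=a\,p_1(S(a))+\int_a^\infty p_2(S(z))\,dz. \tag{1}
$$

We show that the worst-case loss has order $n^{-1}$ in the first problem. In the second it has order $n^{-3/4}$, provided that bidders meet the optimal reserve with probability bounded away from zero. Neither result requires a density or a sufficient statistic. For comparison, the worst-case newsvendor regret with an unknown shape has order $n^{-1/2}$ (Besbes and Mouchtaki 2023).

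## 2 A Statistic for Every Shape

If the optimal decision $a^o$ is zero, the rule $r\equiv0$ has no loss. Otherwise, we rescale the shape so that $a^o=1$, which leaves the scale family unchanged. Choose $\alpha\in(0,1]$ and $d>0$ such that

$$
\mathbb P(Z>1)\le\alpha\le\mathbb P(Z\ge1),\qquad \mathbb P(Z>e^d)\le\alpha/2. \tag{2}
$$

Define the ramp $\psi(z)=\min\{1,(\log z)^+/(2d)\}$, and let

$$
\hat M(a)=\frac1n\sum_{i=1}^n\big[\mathbb I(\hat x_i\ge a)+\psi(\hat x_i/a)\big],\qquad \mu=\alpha+\mathbb E\psi(Z).
$$

**Definition 1** *The balancing statistic is $t(\hat{\mathbf x})=\sup\{a>0:\hat M(a)\ge\mu\}$, with $\sup\emptyset=0$.*

This statistic is a monotone M-estimator of scale and can be computed by bisection. For the newsvendor, we take

$$
\alpha=1-\tau,\qquad b=C^o/(\tau\alpha),\qquad d=\log(1+2b). \tag{3}
$$

Markov's inequality for $(Z-1)^+$ verifies (2).

**Theorem 1 (Universal Bound)** *For every $F\in\mathcal F$ and $n\ge1$,*

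$$
R_n(F)\le\frac{160}{\tau(1-\tau)\,n}.
$$

*When $a^o>0$, ordering the balancing statistic achieves this bound.*

The intuition is that regret is at most the product of two errors, one in service level and one in quantity. The indicator in $\hat M$ controls the first. It cannot control the second, because $F$ may be flat near $a^o$. A change of scale, however, moves the whole distribution, and the ramp detects this movement wherever the nearby mass lies. Each error then has order $n^{-1/2}$.

## 3 Performance Analysis

We next determine the exact constants. Call a shape *smooth* if $a^o>0$ and, after rescaling to $a^o=1$, the law of $\log Z$ on $\mathbb R$ has an absolutely continuous density $g$ with $I=\int g'^2/g<\infty$. An atom at $Z=0$ is allowed. Define

$$
k(F)=\frac{g(0)}{2IC^o}\ \text{ for smooth }F,\qquad k(F)=0\ \text{ otherwise},\qquad K_\tau=\sup_{F\in\mathcal F}k(F).
$$

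**Theorem 2 (Fixed Shapes)** *For every $F\in\mathcal F$, $nR_n(F)\to k(F)$. Moreover,*

$$
\frac12\le K_\tau\le\frac{3}{4\sqrt\tau\,(1-\tau)}.
$$

**Example 1 (Exponential and Uniform Demand)** For exponential demand, $k(F)=\frac12\log(s/c)$. This agrees with an expansion of the explicit solution of Liyanage and Shanthikumar (2005). Uniform demand is not smooth, so its regret is $o(1/n)$.

One might expect the worst-case regret to behave like $K_\tau/n$. It is strictly larger. Let $N$ be standard normal with distribution function $\Phi$. Let $[x]_h$ be the multiple of $h$ nearest to $x$, with ties rounded up. Define

$$
\kappa=\sup_{h>0}\mathbb E\big([N]_h^2\big)=\sup_{h>0}\,2h^2\sum_{j\ge0}(2j+1)\,\Phi\big(-(j+\tfrac12)h\big). \tag{4}
$$

The first term at $h=2.4$ already exceeds $1.32$. Numerically, $\kappa\approx1.332$, attained near $h=2.33$.

**Theorem 3 (Worst Shapes)** *For every $\tau\in(0,1)$,*

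$$
\lim_{n\to\infty}\,\sup_{F\in\mathcal F}nR_n(F)=\kappa K_\tau=\kappa\,\sup_{F\in\mathcal F}\,\lim_{n\to\infty}nR_n(F).
$$

**Example 2 (Geometric Lattices)** Take a smooth shape and round $\log Z$ to a grid with spacing about $2.33/\sqrt{nI}$. The data now reveal $\log\theta$ exactly modulo the spacing, which appears helpful. However, the decision maker must still choose among grid points, and choosing the wrong one costs a full step. The proof shows that such shapes approach the worst case. Its main part shows that no other fine structure can be worse.

The auction has a different exponent. Suppose that $\Pi$ attains a finite positive maximum $\Pi^o$ at $a^o$, and let $q=S(a^o)$. A rule is $\epsilon$-optimal if its expected revenue is at least $(1-\epsilon)\Pi^o$.

**Theorem 4 (Auctions)** *(a) There is an absolute constant $A$ such that, for every such shape and all $m,n\ge1$, some rule is $A(nq)^{-3/4}$-optimal.*

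*(b) For each $m$ there is $c_m>0$ with the following property. For every sufficiently large $n$, there is a shape with nondecreasing hazard rate on which every rule loses at least a fraction $c_mn^{-3/4}$ of $\Pi^o$.*

Under a nondecreasing hazard rate, the monopoly price is an optimal reserve (Myerson 1981), and $q\ge1/e$ (see Lemma 2.1 in Huang et al. 2018). For fixed $m$, the worst-case loss over these shapes is therefore $\Theta(n^{-3/4})$.

The rule in part (a) is explicit. Let $\nu=nq$, take $\alpha=q$ and $d=\log2$, and let $\hat S$ be the empirical version of $S$. For $\nu>256$, choose the largest solution of

$$
\max_{a>0}\ \hat S(a)+q\log a-\nu^{-1/4}|\hat S(a)-q|\quad\text{subject to}\quad|\hat M(a)-\mu|\le q\nu^{-3/8}, \tag{5}
$$

and choose zero if the problem is infeasible. The constraint uses the shape to locate the reserve approximately. The objective uses the data to compare nearby reserves.

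## 4 Discussions and Ending Remarks

Knowledge of the shape improves worst-case rates even when factorization fails, and the size of the improvement depends on the payoff. We close by relating these findings to earlier work and noting their limits.

**Benchmarking**

The table compares the orders of the sample sizes needed for relative loss $\epsilon$. Logarithmic factors are omitted in the middle column.

| Problem | Unknown shape | Known shape |
|---|---|---|
| Newsvendor, fixed $\tau$ | $\epsilon^{-2}$ (Besbes and Mouchtaki 2023) | $\epsilon^{-1}$ |
| Pricing, monotone hazard rate | $\epsilon^{-3/2}$ (Huang et al. 2018) | $\epsilon^{-4/3}$ |
| Pricing, optimal sale probability at least $q$ | $q^{-1}\epsilon^{-2}$ (Huang et al. 2018) | at most $q^{-1}\epsilon^{-4/3}$ |

Earlier $1/n$ guarantees for the sample quantile require conditions that place enough mass near $a^o$; see Chen and Ma (2024). Theorem 1 needs no such condition, but it uses the shape. The gain does not come merely from having one unknown parameter, since the hardest instances in Besbes and Mouchtaki (2023) form the one-parameter Bernoulli family.

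**Relation to Classical Estimation**

The smooth case of Theorem 2 has the form expected from likelihood theory; see Elmachtoub et al. (2023) for regular parametric decision problems. Port and Stone (1974) give a counterpart for the Pitman estimator under squared error. The main contributions here are Theorems 1, 3, and 4, which allow the shape to vary with $n$.

Gupta et al. (2022) and Compton and Valiant (2025) study finite-sample location estimation for general known shapes. The former give a shape-free $n^{-1/2}$ localization. They also observe that a sawtooth density aids alignment within a tooth but not across teeth, an effect related to Example 2.

The proofs borrow minimum distance estimation (Wolfowitz 1957), Le Cam's one-step correction, and the rounded normal estimator of Hammersley (1950). Huang et al. (2018) exploited the correlation between errors at nearby prices. The local fluctuation order $n^{-3/4}$ goes back to Bahadur (1966).

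**Limitations and Possible Further Research**

The shape is assumed to be known exactly. The newsvendor bounds are relative to mismatch cost, and expressing them as a fraction of optimal profit introduces a shape-dependent factor. The constant 160 is not optimized, and we have no closed form for $K_\tau$. Location-scale families, approximately known shapes, and the sharp auction constant are not treated here.

## References

Bahadur, R. R. 1966. A note on quantiles in large samples. *Ann. Math. Statist.* 37.

Besbes, O., O. Mouchtaki. 2023. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Sci.* 69.

Chen, Z., W. Ma. 2024. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

Chu, L. Y., J. G. Shanthikumar, Z.-J. M. Shen. 2008. Solving operational statistics via a Bayesian analysis. *Oper. Res. Lett.* 36.

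Compton, S., G. Valiant. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Elmachtoub, A. N., H. Lam, H. Zhang, Y. Zhao. 2023. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

Feng, Q., J. G. Shanthikumar. 2023. The framework of parametric and nonparametric operational data analytics. *Production Oper. Management* 32.

Gupta, S., J. C. H. Lee, E. Price, P. Valiant. 2022. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

Hammersley, J. M. 1950. On estimating restricted parameters. *J. Roy. Statist. Soc. B* 12.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huang, Z., Y. Mansour, T. Roughgarden. 2018. Making the most of your samples. *SIAM J. Comput.* 47. arXiv:1407.2479.

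Huber, P. J., E. M. Ronchetti. 2009. *Robust Statistics*, 2nd ed. Wiley.

Jia, J., E. Katok. 2022. Sufficient operational statistics. *Production Oper. Management* 31, 2429–2437.

Liyanage, L. H., J. G. Shanthikumar. 2005. A practical inventory control policy using operational statistics. *Oper. Res. Lett.* 33.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Myerson, R. B. 1981. Optimal auction design. *Math. Oper. Res.* 6.

Port, S. C., C. J. Stone. 1974. Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* 2.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Wolfowitz, J. 1957. The minimum distance method. *Ann. Math. Statist.* 28.

# Appendices

## A Proof of Theorem 1

For the base sample, write $M(a)=\mathbb E\hat M(a)$ and $\Delta(a)=|M(a)-\mu|$.

**Lemma 1** *Under (2), $\alpha\le\mu\le7\alpha/4$. Also, $M(a)\ge\mu$ for $a\le1$, $M(a)\le\mu$ for $a>1$, and*

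$$
\Delta(a)\ge|S(a)-\alpha|,\qquad \Delta(a)\ge\frac\alpha4\min\Big\{1,\frac{|\log a|}{d}\Big\}.
$$

**Proof of Lemma 1.** Put $\bar G(y)=S(e^y)$. Then $\mu=\alpha+\frac1{2d}\int_0^{2d}\bar G\le7\alpha/4$, and

$$
\mu-M(e^u)=[\alpha-\bar G(u)]+\frac1{2d}\int_0^u[\bar G(y)-\bar G(y+2d)]\,dy.
$$

Both terms are nonnegative for $u>0$ and nonpositive for $u\le0$. This gives the signs and the first bound.

For $0<u\le d$, the sum is at least $\alpha-\bar G(u)+\frac u{2d}(\bar G(u)-\alpha/2)\ge\alpha u/(4d)$. For $-d\le u<0$, the integrand is at least $\alpha/2$ almost everywhere. Monotonicity of $M$ covers $|u|>d$. □

The summands of $\hat M(a)$ lie in $[0,2]$. Theorem 1 of Hoeffding (1963), together with the relative entropy bound $\mathrm{kl}(p,p')\ge(p-p')^2/(2\max\{p,p'\})$, gives

$$
\mathbb P(\hat M(a)\ge y)\le\exp\Big(-\frac{n(y-M(a))^2}{4\max\{y,M(a)\}}\Big)\quad\text{for }y>M(a). \tag{6}
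$$

The same bound holds for $\mathbb P(\hat M(a)\le y)$ when $y<M(a)$.

**Proof of Theorem 1.** Assume $a^o=1$ and use (3). Let $J(r)$ be the open interval between $1$ and $r$. Then

$$
\rho(r):=C(r)-C^o=\int_{J(r)}|S(a)-\alpha|\,da\le\int_{J(r)}\Delta(a)\,da. \tag{7}
$$

Thus $\mathbb E\rho(t)\le\int\Delta(a)\,\mathbb P(a\in J(t))\,da$. The event $a\in J(t)$ requires $\hat M(a)$ to deviate from its mean at least as far as $\mu$. We split the integral at the set $\mathcal A=\{a:\Delta(a)<\alpha/4\}$.

On $\mathcal A$, Lemma 1 gives $|\log a|<d$. In this range, $|\log a|/d\ge|a-1|/(2b)$, by concavity for $a>1$ and by $d\le2b$ for $a<1$. Hence

$$
\Delta(a)\ge\alpha|a-1|/(8b)\quad\text{on }\mathcal A. \tag{8}
$$

Since $\max\{\mu,M(a)\}\le2\alpha$ on $\mathcal A$, (6) bounds the probability by $e^{-n\Delta(a)^2/(8\alpha)}$. The contribution of $\mathcal A$ is therefore at most

$$
\frac{16b}{\alpha}\int_0^\infty\sup_{x\ge u}\,xe^{-nx^2/(8\alpha)}\,du=\frac{128\,b}{\sqrt e\,n}\le\frac{78b}{n}.
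$$

Off $\mathcal A$, let $v(a)\le M(a)(2-M(a))$ be the variance of one summand. For $a>1$, we have $v\le4S$, so $v/\Delta\le16S/\alpha$. For $a<1$, we have $M/\Delta=1+\mu/\Delta\le8$ and $2-M(a)\le2F(ae^{2d})$. Furthermore,

$$
\int_0^1F(ae^{2d})\,da\le\mathbb E(1-Z)^++2d.
$$

Because $b=\mathbb E(Z-1)^+/\alpha+\mathbb E(1-Z)^+/\tau$, we obtain

$$
\int_{\mathcal A^c}\frac{v(a)}{\Delta(a)}\,da\le\frac{16}{\alpha}\mathbb E(Z-1)^++16\,\mathbb E(1-Z)^++64b\le80b. \tag{9}
$$

By Chebyshev's inequality, $\mathcal A^c$ contributes at most $80b/n$. Adding the two contributions and dividing by $C^o=\tau\alpha b$ completes the proof. □

## B Proofs of Theorems 2 and 3

We use three standard facts.

1. The Kolmogorov distance $D_n$ between the empirical and true distribution functions satisfies $\mathbb P(\sqrt nD_n>x)\le2e^{-2x^2}$ (Massart 1990).

2. For a nonzero finite measure $G$ on $\mathbb R$, let $I(G)=\sup_\chi(\int\chi'dG)^2/\int\chi^2dG$, over compactly supported $C^1$ functions with positive denominator. Then $I(G)<\infty$ if and only if $G$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$. In that case the two quantities agree (Huber and Ronchetti 2009, Theorem 4.2).

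3. If $I=I(G)<\infty$, then $\sqrt g$ has a weak derivative with squared $L^2$ norm $I/4$. The location family is thus differentiable in quadratic mean, also in the presence of a fixed atom at $-\infty$. By local asymptotic normality (van der Vaart 1998, Theorem 7.2), the smallest sum of error probabilities for testing shift $0$ against shift $u/\sqrt n$ from $n$ observations converges to $2\Phi(-|u|\sqrt I/2)$.

In the next two lemmas, $F_n\in\mathcal F$ are shapes with $a^o=1$, indexed by any infinite set of sample sizes. Their optimal costs are $C_n$ and their regret functions (7) are $\rho_n$. Constants may depend on $\tau$.

**Lemma 2** *(i) The balancing statistic satisfies $\log t=O_p(C_n/\sqrt n)$.*

*(ii) If some rules $r_n$ satisfy $n\rho_n(r_n)/C_n\Rightarrow\Lambda$, then $\limsup nR_n(F_n)\le\mathbb E\Lambda$.*

*(iii) If $C_n\to\infty$, then $nR_n(F_n)\to0$.*

**Proof of Lemma 2.** Define the rules $t_\eta=\sup\{a:\hat M(a)\ge\mu-\eta\}$, which increase with $\eta$. Fix $B\ge0$, let $|\eta|\le B/\sqrt n$, and take $n$ so large that $B/\sqrt n\le\alpha/8$. Since $\sup|\hat M-M|\le2D_n$, every $a\in J(t_\eta)$ satisfies $\Delta(a)\le2D_n+|\eta|$. By (7) and (8),

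$$
\rho_n(t_\eta)\le\frac{8b}{\alpha}(2D_n+|\eta|)^2+\int_{J(t_\eta)\setminus\mathcal A}\Delta(a)\,da.
$$

For $a\in J(t_\eta)\setminus\mathcal A$, we must have $|\hat M(a)-M(a)|\ge\Delta(a)/2$. The fourth central moment of $\hat M(a)$ is at most $7v(a)/n^2$. By Markov's inequality and (9), the last integral has mean $O(b/n^2)$. Fact 1 now shows that $n\rho_n(t_\eta)/C_n$ is uniformly integrable for each fixed $B$.

When $2D_n\le\alpha/8$, Lemma 1 gives $|\log t|\le8dD_n/\alpha\le d/2$. This proves (i). On the same event,

$$
\rho_n(t)\le2D_n|t-1|\le16D_n^2\,de^{d/2}/\alpha.
$$

Since $de^{d/2}/b\to0$ as $b\to\infty$, uniform integrability gives (iii).

For (ii), take $\eta=B/\sqrt n$ and let $\bar r_n$ be the projection of $r_n$ onto $[t_{-\eta},t_\eta]$. By convexity of $\rho_n$, the variables $n\rho_n(\bar r_n)/C_n$ are uniformly integrable. The interval always contains $t$, and it contains $1$ when $2D_n<\eta$. Therefore,

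$$
\rho_n(\bar r_n)\le\min\{\rho_n(\bar r_n),\rho_n(r_n)\}+\rho_n(t)\,\mathbb I(2\sqrt nD_n\ge B).
$$

Multiply by $n/C_n$ and take expectations. The first term has limit superior at most $\mathbb E\Lambda$. The limit superior of the second tends to zero as $B\to\infty$. □

Let $G_n$ be the distribution function of $V=(\log Z)/C_n$ under $F_n$. Since $\tau\,\mathbb EV^+\le1$, these laws are tight on $[-\infty,\infty)$. Any weak limit $G$ satisfies $G(0-)\le\tau\le G(0)$. We write $I(G)$ for the information of its restriction to $\mathbb R$.

**Lemma 3** *Suppose that $C_n$ is bounded and $G_n\Rightarrow G$. If $I(G)=\infty$, then $nR_n(F_n)\to0$. Otherwise, with $g$ the density of $G$,*

$$
\limsup nR_n(F_n)\le\kappa\,\frac{g(0)}{2I(G)}.
$$

*The factor $\kappa$ can be omitted if $F_n$ does not depend on $n$.*

**Proof of Lemma 3.** We may pass to subsequences freely. A translation equivariant statistic $T$ of $V_1,\dots,V_n$ defines the rule $e^{C_nT}$. Its scaled regret $n\rho_n/C_n$ equals $L_n(\sqrt nT)$, where

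$$
L_n(u)=\int_0^uH_n(w)e^{C_nw/\sqrt n}\,dw,\qquad H_n(w)=\sqrt n\,[G_n(w/\sqrt n)-\tau].
$$

Put $T^0=(\log t)/C_n=O_p(n^{-1/2})$. All rules below order zero on the scale-invariant event $t=0$, whose probability vanishes.

*Step 1: Minimum distance.* Let $\hat G$ be the empirical distribution function of the $V_i$. For $\delta>0$ and $\lambda\ge0$, define

$$
\omega_\delta(f)=\sup_{|y-y'|\le\delta}|f(y)-f(y')|,\qquad \|f\|_*=\|f\|_\infty+\lambda\,\omega_\delta(f).
$$

Let $T$ be the smallest minimizer of $\|\hat G(\cdot+u)-G_n\|_*$ over $|u-T^0|\le1$. By right-continuity, the suprema can be taken away from the jumps of $\hat G(\cdot+u)$. The objective is thus jointly lower semicontinuous in $u$ and the sample, so $T$ exists and is Borel. It is also equivariant. When $|T^0|\le1$, comparison with $u=0$ gives

$$
\|G_n(\cdot+T)-G_n\|_*\le2\|\hat G-G_n\|_*. \tag{10}
$$

The function $Q_n(u)=\|G_n(\cdot+u)-G_n\|_\infty$ is even, subadditive, and nondecreasing in $|u|$. Also, $|H_n(w)|\le\sqrt nQ_n(u/\sqrt n)$ for $|w|<|u|$.

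Suppose first that $\sqrt nQ_n(1/\sqrt n)\to\infty$. With $\lambda=0$, (10) gives $\sqrt nQ_n(T)=O_p(1)$, and subadditivity forces $\sqrt nT\to0$ in probability. Then

$$
L_n(\sqrt nT)\le\sqrt n|T|\cdot\sqrt nQ_n(T)\,e^{C_n|T|}\to0
$$

in probability, and Lemma 2(ii) finishes this case.

We may therefore assume that $Q_n(u)\le B(|u|+n^{-1/2})$ for some constant $B$. By Helly's theorem, along a subsequence $H_n\to H$ at the continuity points of a monotone $H$ with $|H(w)|\le B(|w|+1)$. Hence $L_n(u)\to L(u)=\int_0^uH$ locally uniformly.

*Step 2: A normal estimate.* For $\chi$ as in Fact 2 with $\int\chi'dG\ne0$, set

$$
\tilde T=T^0+\frac{n^{-1}\sum_i\chi(V_i-T^0)-\int\chi\,dG_n}{\int\chi'dG}.
$$

Uniform continuity of $\chi'$ shows that the numerator equals

$$
n^{-1}\sum_i\chi(V_i)-\int\chi\,dG_n-T^0\int\chi'dG+o_p(n^{-1/2}).
$$

The central limit theorem gives $\sqrt n\tilde T\Rightarrow\sigma N$, where $\sigma^2\le\int\chi^2dG/(\int\chi'dG)^2$. By Fact 2, we can make $\sigma^2\le1/I(G)+\epsilon$ for any $\epsilon>0$.

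If $I(G)=\infty$, the claim follows from Lemma 2(ii) and $\mathbb EL(\sigma N)\le B(\sigma+\sigma^2)$. Assume from now on that $I(G)<\infty$.

*Step 3: The errors that the data cannot rule out.* Define the closed subgroup

$$
\Sigma=\{u\in\mathbb R:\ H(w+u)=H(w)+g(0)u\text{ for almost every }w\}.
$$

Choose $\delta=\delta_n\to0$ so slowly that $\sqrt n\delta_n\to\infty$ and $[G_n(\delta_n)-G_n(0)]/\delta_n\to g(0)$. Since $Q_n(\delta_n)\to0$, asymptotic equicontinuity of the uniform empirical process gives $\sqrt n\,\omega_{\delta_n}(\hat G-G_n)\to0$ in probability. Choose $\lambda=\lambda_n\to\infty$ so slowly that $\sqrt n\|\hat G-G_n\|_*=O_p(1)$. Write

$$
\epsilon_n(u)=\sqrt n\,\omega_{\delta_n}\big(G_n(\cdot+u/\sqrt n)-G_n\big).
$$

By (10), $\epsilon_n(\sqrt nT)\to0$ in probability and $\sqrt nQ_n(T)=O_p(1)$. The interval $[0,2/(\tau\alpha)]$ has $G_n$-mass at least $\alpha/2$, so $Q_n(u)$ is at least a fixed multiple of $\min\{|u|,1\}$. Hence $\sqrt nT$ is tight.

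We claim that $u_n\to u$ and $\epsilon_n(u_n)\to0$ imply $u\in\Sigma$. Since $\epsilon_n$ is even, assume $u>0$. With $\beta_n=H_n(u_n)-H_n(0)$,

$$
|H_n(w+u_n)-H_n(w)-\beta_n|\le\epsilon_n(u_n)\quad\text{for }|w|\le\sqrt n\delta_n. \tag{11}
$$

Sum over $w=0,u_n,\dots,(j_n-1)u_n$, where $j_n=\lfloor\sqrt n\delta_n/u_n\rfloor\to\infty$. The bound on $Q_n$ controls the leftover interval, and we obtain

$$
\beta_n=\frac{\sqrt n[G_n(\delta_n)-G_n(0)]+O(1)}{j_n}+o(1)\to g(0)u.
$$

Passing to the limit in (11) proves the claim. The claim and tightness imply that the distance from $\sqrt nT$ to $\Sigma$ tends to zero in probability.

*Step 4: Rounding.* A closed subgroup of $\mathbb R$ is $\{0\}$, $\mathbb R$, or $h\mathbb Z$ for some $h>0$. In these three cases, use respectively the equivariant statistics

$$
T,\qquad \tilde T,\qquad T+n^{-1/2}\big[\sqrt n(\tilde T-T)\big]_h.
$$

After multiplication by $\sqrt n$, they converge in distribution to $\xi=0$, $\xi=\sigma N$, and $\xi=[\sigma N]_h$. For the last case, write $\sqrt nT$ as a point of $h\mathbb Z$ plus $e_n=o_p(1)$. The scaled statistic then equals $e_n+[\sqrt n\tilde T-e_n]_h$.

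In each case $\xi$ is symmetric, takes values in $\Sigma$, and satisfies $\mathbb E\xi^2\le\kappa\sigma^2$. For $u\in\Sigma$,

$$
L(u)+L(-u)=\int_0^u[H(w)-H(w-u)]\,dw=g(0)u^2.
$$

Thus $\mathbb EL(\xi)=g(0)\mathbb E\xi^2/2$, and Lemma 2(ii) gives the bound. For a fixed shape, $H(w)=g(0)w$, so $\Sigma=\mathbb R$ and $\mathbb E\xi^2=\sigma^2$. □

**Proof of Theorem 2.** The case $a^o=0$ is trivial. Otherwise, Lemma 3 gives $\limsup nR_n(F)\le k(F)$, since dividing $\log Z$ by $C^o$ multiplies $g(0)$ by $C^o$ and $I$ by $(C^o)^2$.

For the lower bound, let $F$ be smooth. Given a rule $r$, put $U=\sqrt n\log r$ and $\pi_n(w)=\sqrt n\,|F(e^{w/\sqrt n})-\tau|\,e^{w/\sqrt n}$. By (7),

$$
n\,\mathbb E\rho(r)=\int_0^\infty\pi_n(w)\,\mathbb P(U>w)\,dw+\int_{-\infty}^0\pi_n(w)\,\mathbb P(U\le w)\,dw. \tag{12}
$$

Shifting every $\log\hat Z_i$ by $u/\sqrt n$ adds $u$ to $U$. By Fact 3, for each $u>0$,

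$$
\mathbb P(U>w)+\mathbb P(U\le w-u)\ge2\Phi(-u\sqrt I/2)-o(1), \tag{13}
$$

uniformly in $r$ and $w$. Since $\pi_n(w)\to g(0)|w|$, taking $u=2w$ and applying Fatou's lemma gives

$$
\liminf nC^oR_n(F)\ge\int_0^\infty2g(0)w\,\Phi(-w\sqrt I)\,dw=\frac{g(0)}{2I}.
$$

It remains to bound $K_\tau$. Let $\bar G(y)=\mathbb P(\log Z>y)$. The value $g(y)$ is the covariance of $\mathbb I(\log Z>y)$ with the score $-g'/g$, taken as zero at $-\infty$. Hence $g\le\sqrt{I\bar G(1-\bar G)}$. In particular, $g(0)\le\sqrt{I\tau\alpha}$, and

$$
C^o\ge\tau\int_0^\infty\bar G\ge\frac{\tau}{\sqrt I}\int_0^\infty\sqrt{\bar G}\,g=\frac{2\tau\alpha^{3/2}}{3\sqrt I}.
$$

These give the upper bound. For the lower bound, let $z=\Phi^{-1}(\tau)$. As $\epsilon\to0$, the constant of the shape $e^{\epsilon N}$ tends to $\Phi'(z)/[2\,\mathbb E\ell(N-z)]=1/2$. □

**Proof of Theorem 3.** *Lower bound.* Fix a smooth $F$ with $a^o=1$ and $g(0)>0$, and fix $h>0$. Let $F_n$ be the law of $\exp([\log Z]_{h/\sqrt n})$, with zero left at zero. Its optimal order is $1$, and its optimal cost tends to $C^o$. Formula (12) holds for $F_n$, and

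$$
\pi_n(w)\to g(0)h\,|j+\tfrac12|\quad\text{uniformly on }(jh,(j+1)h),\text{ for each }j\in\mathbb Z.
$$

View a rule for $F_n$ as a function of the unrounded sample. Rounding commutes with shifts by multiples of $h/\sqrt n$, so (13) remains valid for $u=(2j+1)h$. For each $j\ge0$, this shift pairs $(jh,(j+1)h)$ with $(-(j+1)h,-jh)$. Consequently,

$$
\liminf nC^oR_n(F_n)\ge g(0)h^2\sum_{j\ge0}(2j+1)\,\Phi\big(-(j+\tfrac12)h\sqrt I\big).
$$

By (4), the supremum of the right side over $h$ is $\kappa g(0)/(2I)$. Taking the supremum over $F$ proves the lower bound.

*Upper bound.* Take any sequence of shapes with $a^o=1$. By Lemma 2(iii) and tightness, we may assume $C_n\to\gamma<\infty$ and $G_n\Rightarrow G$. By Lemma 3, it suffices to show $g(0)/[2I(G)]\le K_\tau$ when $I(G)<\infty$ and $g(0)>0$. Let $V$ have law $G$, whose unique $\tau$-quantile is then zero. We apply Fatou's lemma to the identity

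$$
\int\ell\big((e^{C_ny}-1)/C_n\big)\,dG_n(y)=1.
$$

If $\gamma>0$, it gives $\mathbb E\ell(e^{\gamma V}-1)\le\gamma$. The shape $e^{\gamma V}$ is then in $\mathcal F$, is smooth, and has constant at least $g(0)/[2I(G)]$.

If $\gamma=0$, it gives $\mathbb E\ell(V)\le1$, so $V$ is finite. Take a smooth, compactly supported $\zeta$ with values in $[0,1]$ that equals one near zero. Let $V_j$ have density $g_j\propto\zeta(\cdot/j)^2g$, information $I_j$, and $\tau$-quantile $y_j$. Since $\sqrt{g_j}$ and its derivative converge in $L^2$, we have $I_j\to I(G)$. Also $y_j\to0$, $g_j(y_j)\to g(0)$, and $\mathbb E\ell(V_j-y_j)\to\mathbb E\ell(V)$.

As $\epsilon\to0$, the constant of the shape $e^{\epsilon V_j}$ tends to $g_j(y_j)/[2I_j\,\mathbb E\ell(V_j-y_j)]$. This limit is at most $K_\tau$, and letting $j\to\infty$ completes the proof. □

## C Proof of Theorem 4

**Proof of part (a).** The revenue $\Pi$ is nondecreasing up to the left endpoint of the support. If $a^o$ lies below that endpoint, move it there, which leaves $q=1$ unchanged. The case $a^o=0$ is then trivial, so normalize $a^o=1$. Now $S(z)<1$ for all $z>1$. All implied constants in this part are absolute.

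*Step 1: Condition (2) holds.* We show that $aS(a)\le q$ for $a>1$. Suppose this fails at some $a$. The upper semicontinuous function $zS(z)$ has a maximizer $a_1$ on $[1,a]$, with value $y>q$. Put $z_1=y/q\in(1,a_1]$.

The function $p_2$ is nondecreasing, and $zp_1(y/z)$ has derivative $p_2(y/z)$. Therefore,

$$
\int_{z_1}^{a_1}p_2(S(z))\,dz\le a_1p_1(S(a_1))-z_1p_1(q).
$$

By (1),

$$
\Pi(a_1)-\Pi(1)\ge\int_1^{z_1}[p_1(q)-p_2(S(z))]\,dz>0,
$$

because $p_2<p_1$ on $(0,1)$. This contradicts optimality. Thus (2) holds with $\alpha=q$ and $d=\log2$, and $M(1)=\mu$.

*Step 2: Localization.* Taking $A\ge64$, we may assume $\nu=nq>256$. Put $\eta=q\nu^{-3/8}<q/8$ and $\lambda=\nu^{-1/4}$.

When nonempty, the feasible set of (5) is a bounded interval that contains its right endpoint. The objective is left-continuous and increases between sample points. The maximum is therefore attained at a sample point or at that endpoint. Scaling the data scales the feasible set and adds a constant to the objective, so (5) defines a rule $r$.

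Let $\mathcal E$ be the event that $1$ is feasible and every feasible $a$ has $\Delta(a)\le2\eta$. Since $\mu+2\eta\le2q$, (6) bounds the probability of each of the following by $e^{-n\eta^2/(8q)}$:

- $\hat M(1)>\mu+\eta$;
- $\hat M(1)<\mu-\eta$;
- $\hat M(a)\ge\mu-\eta$, for a given $a>1$ with $\Delta(a)>2\eta$;
- $\hat M(a)\le\mu+\eta$, for a given $a<1$ with $\Delta(a)>2\eta$.

Each of the last two families is nested in $a$, so its union obeys the same bound. Hence $\mathbb P(\mathcal E^c)\le4e^{-\nu^{1/4}/8}=O(\nu^{-3/4})$. The loss on $\mathcal E^c$ is at most $\Pi^o$.

*Step 3: Linearization.* On $\mathcal E$, Lemma 1 gives $|S(r)-q|\le2\eta$ and $|\log r|\le8\eta/q$. The binomial probabilities of exactly one and exactly two successes give

$$
xp_1'(x)\le p_1(x),\qquad x^2|p_1''(x)|\le2p_1(x).
$$

Also $p_2'(x)=-xp_1''(x)$, and concavity gives $p_1(x)\le\frac54p_1(q)$ for $x\le\frac54q$. With $\Gamma(a)=S(a)+q\log a$, a Taylor expansion of (1) therefore yields

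$$
\Pi(1)-\Pi(r)=p_1'(q)\,[\Gamma(1)-\Gamma(r)]+O\big(p_1(q)\,\nu^{-3/4}\big). \tag{14}
$$

*Step 4: Comparison of nearby reserves.* Put $e=\hat S-S$. Comparing $r$ with $1$ in (5) and using $\lambda\le1$ gives, on $\mathcal E$,

$$
\Gamma(1)-\Gamma(r)\le\big\{2|e(r)-e(1)|-\lambda|S(r)-q|\big\}+2\lambda|e(1)|. \tag{15}
$$

The last term has mean at most $2\lambda\sqrt{q/n}=2q\nu^{-3/4}$.

On either side of $1$, the process $|e(a)-e(1)|$ can be represented as $|\mathbb U(p)-p|$. Here $\mathbb U$ is a uniform empirical distribution function and $p=|S(a)-q|$. Only $p\le1/4$ matters on $\mathcal E$.

Let $Y(u)=\sup_{p\le u}|\mathbb U(p)-p|$. Doob's inequality for the martingale $(\mathbb U(p)-p)/(1-p)$ gives $\mathbb EY(u)^4=O(u^2/n^2)$ for $1/n\le u\le1/2$. Put $u_j=2^j/(n\lambda^2)$. Using $(x-y)^+\le x^4/y^3$ for $x\ge0$ and $y>0$, we obtain

$$
\mathbb E\sup_{p\le1/4}\{2|\mathbb U(p)-p|-\lambda p\}\le2\,\mathbb EY(u_0)+\sum_{j\ge1:\,u_{j-1}<1/4}\frac{16\,\mathbb EY(u_j)^4}{(\lambda u_{j-1})^3}=O\Big(\frac1{n\lambda}\Big).
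$$

Since $1/(n\lambda)=q\nu^{-3/4}$, the right side of (15) is bounded on $\mathcal E$ by a nonnegative variable with mean $O(q\nu^{-3/4})$. Substituting in (14) and using $qp_1'(q)\le p_1(q)\le\Pi^o$ proves (a). □

**Proof of part (b).** Let $\beta=n^{-1/4}/2$ and $w=n^{-1/2}/4$. Consider the shape on $[0,\infty)$ with the nondecreasing hazard rate

$$
h(z)=1+\beta\max\{-1,\min\{1,(z-1)/w\}\}\in[\tfrac12,\tfrac32].
$$

By (1), $\Pi'(z)=S(z)p_1'(S(z))[1-zh(z)]$. Thus $\Pi$ increases up to $1$ and decreases afterward.

For $|z-1|\le w$, we have $|1-zh(z)|\ge\frac34\beta|z-1|/w$, and $S(z)$ stays in a fixed compact subset of $(0,1)$. Also $\Pi^o\le m\,\mathbb EZ\le2m$. Hence, for some $c_m'>0$,

$$
\Pi^o-\Pi(a)\ge c_m'\,n^{-3/4}\,\Pi^o\quad\text{whenever }|a-1|\ge w. \tag{16}
$$

The information of $\log Z$ is

$$
I=\mathbb E\big[1+Zh'(Z)/h(Z)-Zh(Z)\big]^2=O(1+\beta^2/w)=O(1).
$$

Take $\theta=(1+w)/(1-w)$, so that $\log\theta\le n^{-1/2}$. By the derivative bound in Fact 3, the Hellinger affinity between the laws of $Z$ and $\theta Z$ is at least $1-I/(8n)$. For large $n$, every test between the two samples therefore has error probabilities summing to at least $\frac12(1-I/(8n))^{2n}$, which is bounded away from zero.

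The events $|r-1|<w$ and $|r/\theta-1|<w$ are disjoint. By homogeneity, the first has the same probability at scale $1$ as the second has at scale $\theta$. It follows that $\mathbb P(|r(\hat{\mathbf Z})-1|\ge w)$ is bounded away from zero, uniformly over rules. Combining this with (16) proves (b). □
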